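# Separability of Symmetric Noncircular Sources by Complex-Valued FastICA Contrasts: A Darmois–Skitovich Theorem without a Phase Reference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Complex-valued FastICA judges a demixing vector $\mathbf b$ by contrasts of the form $E\{G(|\mathbf b^H\mathbf x|^2)\}$. These contrasts ignore a random phase common to all sensors, so the classical identifiability theorem does not say which noncircular sources they can separate. We study this question for independent, centrally symmetric sources, at most one of which has a Rayleigh modulus. No moments are assumed. Call a source polarized if its second angular harmonic is nonzero. If the number of polarized sources is not two, the contrasts determine the mixing matrix exactly when the full distribution does. If it is two, non-Gaussian exceptions occur. There is then at most one false solution, unless the pair is equivalent to a member of an explicit family with shadowed Rice moduli. Each pair in this family has a circle of solutions. Among finite constellations, the only possible exceptions are binary signals and one family of four-point constellations. Finally, whenever the contrasts determine the mixing matrix, one equivariant minimum distance estimator based on moduli has error $O(\varepsilon+T^{-1/2})$ from $T$ observations with a fraction $\varepsilon$ of arbitrary outliers.

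**Keywords:** complex-valued independent component analysis; FastICA; noncircular sources; identifiability; robustness; equivariance

**MSC:** 62E10; 62F35; 62H12

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from unknown linear mixtures [1]. For complex signals, a standard method is the FastICA algorithm of Bingham and Hyvärinen [2], which optimizes the mean of a nonlinear function of the output modulus. Much work has gone into the choice of this function. The present paper asks which noncircular sources can be separated by all such functions together.

One line of research concerns the algorithm. Novey and Adali [3] extended it to noncircular sources and studied its local stability. Huber and Tukey nonlinearities were introduced in [4] and [5]. Constant modulus methods, which also use only the output modulus, are known to degenerate for binary signals [6], and Florian et al. [7] found nonseparating minima in that case. These results concern particular contrasts or local behavior. They do not tell whether another nonlinearity would remove a failure.

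A second line concerns statistical properties. E and Yang [8] studied the equivariance of complex FastICA under a weighted unitary constraint and obtained an unbounded influence function. Eriksson and Koivunen [9] proved a complex Darmois–Skitovich theorem: the distribution of the observations determines the mixing matrix unless two Gaussian sources have the same circularity coefficient. For real sources with certain kinds of dependence, Mesters and Zwiernik [10] and Ribot et al. [11] proved identifiability under genericity conditions. At fourth order, the condition of [11] requires distinct kurtoses.

The theorem of [9] uses information that the FastICA contrasts do not contain. Neither the contrasts nor the weighted unitary constraint change when each observation is multiplied by its own phase. The same information is missing in a receiver without a phase reference. Nothing is lost for circular sources, but a common random phase can make noncircular sources dependent. Genericity does not settle the matter, because the difficult case turns out to be that of sources with equal modulus laws, as when several users transmit the same constellation.

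We make three contributions, all for centrally symmetric sources and without moment assumptions. First, if at most one source has a Rayleigh modulus and the number of polarized sources is not two, we show that the loss of the phase creates no new ambiguity (Theorem 1). Second, for two polarized sources and under the same Rayleigh condition, we find all pairs that can have more than one false solution (Theorem 2) and all exceptional pairs of finite constellations (Theorem 3). Pairs with infinite support and a single false solution are constrained but not classified. Third, we give an equivariant estimator that uses only moduli and has bounded sensitivity to outliers in every separable model (Theorem 4). These results concern the information in the contrasts. We make no claim about the convergence of the FastICA iteration or about computational cost.

Section 2 sets up the model and the contrasts. Section 3 proves the separability theorems, Section 4 treats the estimator, and Section 5 concludes. The lemmas are proved in the appendices.

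## 2. Preliminaries

### 2.1. Complex-Valued ICA Model

We write $\mathrm i$ for the imaginary unit and a bar for complex conjugation. The observations are

$$\mathbf x=\mathbf A\mathbf s,\qquad \mathbf s=(s_1,\dots,s_n)^T,\quad n\ge2. \tag{1}$$

**Assumption 1.** The complex random variables $s_j$ are independent, none is almost surely zero, and $s_j$ has the same law as $-s_j$. Such a vector $\mathbf s$ is called *admissible*.

**Assumption 2.** The matrix $\mathbf A\in\mathbb C^{n\times n}$ is invertible.

A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix. A demixing matrix $\mathbf B$ separates the sources when $\mathbf B\mathbf A$ is monomial. The matrix that changes the sign of coordinate $j$ is denoted by $\mathbf S_j$.

A source is *circular* if its law is invariant under all rotations of $\mathbb C$. It is *Gaussian* if it is Gaussian as a vector in $\mathbb R^2$, possibly supported on a line. The circularity coefficient of a Gaussian source is $|Es_j^2|/E|s_j|^2$.

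### 2.2. Complex FastICA Contrasts

The FastICA contrast with nonlinearity $G$ is

$$J_G(\mathbf b)=E\{G(|\mathbf b^H\mathbf x|^2)\}. \tag{2}$$

When the covariance exists, the weighted unitary constraint is determined by (2) with $G(t)=t$. The Tukey nonlinearity with threshold $\theta>0$ is $G_\theta(t)=\frac{\theta^2}{6}[1-(1-t^2/\theta^2)_+^3]$.

**Definition 1.** We write $\mathbf x\sim\tilde{\mathbf x}$ if $|\mathbf b^H\mathbf x|$ and $|\mathbf b^H\tilde{\mathbf x}|$ have the same law for every $\mathbf b\in\mathbb C^n$.

Thus $\mathbf x\sim\tilde{\mathbf x}$ means that all contrasts agree. The relation is preserved by complex linear maps.

**Lemma 1.**

(a) *Let $\phi$ be an independent uniform phase. Then $\mathbf x\sim\tilde{\mathbf x}$ if and only if $e^{\mathrm i\phi}\mathbf x$ and $e^{\mathrm i\phi}\tilde{\mathbf x}$ have the same law. This is also equivalent to equality of the Tukey contrasts for all $\mathbf b$ and $\theta$.*

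(b) *If $\mathbf s$ is admissible, no nonzero linear form in $\mathbf s$ vanishes almost surely. If a family of vectors $\mathbf G\mathbf s$ is tight, then the matrices $\mathbf G$ are bounded.*

**Proof.** See Appendix A. $\square$

**Definition 2.** An invertible matrix $\mathbf C$ is a *solution* for $\mathbf s$ if $\mathbf C\mathbf s\sim\tilde{\mathbf s}$ for some admissible $\tilde{\mathbf s}$. The vector $\mathbf s$ is *separable from moduli* if every solution is monomial.

Two models $\mathbf A\mathbf s$ and $\tilde{\mathbf A}\tilde{\mathbf s}$ have the same contrasts exactly when $\tilde{\mathbf A}^{-1}\mathbf A\mathbf s\sim\tilde{\mathbf s}$. Separability from moduli therefore means that the contrasts determine $\mathbf A$, among admissible models, up to the order and scale of its columns. Solutions are counted up to monomial factors on the left.

## 3. Separability by the Complex-Valued FastICA Contrasts

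### 3.1. Classes of Sources

**Definition 3.** A source $s_j$ is *Rayleigh* if $|s_j|^2$ is exponentially distributed. It is *polarized* if the conditional mean of $s_j^2$ given $|s_j|$ is not almost surely zero.

Every real-valued source is polarized, as is every source with finite variance and $Es_j^2\ne0$. A source whose law is invariant under multiplication by $\mathrm i$, such as a square QAM signal, is not polarized.

**Definition 4.** Let $m\in[1/2,\infty]$, $\Omega>0$ and $N_0\ge0$. The *shadowed Rice pair* with these parameters is

$$s_1^0=\xi\sqrt{\Gamma_1}+w_1,\qquad s_2^0=e^{\mathrm i\psi}\sqrt{\Gamma_2}+w_2. \tag{3}$$

All six variables on the right are independent. Here $\xi$ is a random sign, the $\Gamma_j$ are gamma variables with shape $m$ and mean $\Omega$, and the $w_j$ are circular Gaussian with variance $N_0$. The angle $\psi$ has density proportional to $|\sin\psi|^{2m-2}$ on $[0,2\pi)$. For $m=1/2$, it is uniform on $\{0,\pi\}$. For $m=\infty$, it is uniform on $\{\pm\pi/2\}$ and $\Gamma_j=\Omega$.

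Both moduli follow the shadowed Rice fading law [12], with Laplace transform

$$Ee^{-\tau|s_j^0|^2}=\frac1{1+N_0\tau}\left(1+\frac{\Omega\tau}{m(1+N_0\tau)}\right)^{-m}, \tag{4}$$

understood as a limit when $m=\infty$. Table 1 lists special cases.

**Table 1.** Special cases of the pair (3).

| Parameters | Modulus law | Sources |
|---|---|---|
| $m=1/2$ | Hoyt | identically distributed noncircular Gaussians |
| $m=1$ | Rayleigh | one non-Gaussian, one circular Gaussian |
| $m=\infty$ | Rice | binary (BPSK) signals in circular Gaussian noise |
| $N_0=0$ | Nakagami | one real, one with phase $\psi$ |

For the real rotation

$$\mathbf O_\vartheta=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix},$$

we have

$$\mathbf O_\vartheta\mathbf s^0\sim\mathbf s^0\qquad\text{for every }\vartheta. \tag{5}$$

Indeed, for $N_0=0$ and $1/2<m<\infty$, the density of $e^{\mathrm i\phi}\mathbf s^0$ is proportional to

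$$|\operatorname{Im}(z_1\bar z_2)|^{2m-2}e^{-m\|\mathbf z\|^2/\Omega},$$

which is invariant under $\mathbf O_\vartheta$. For $m=1/2$, the noiseless pair is real, Gaussian and isotropic. For $m=\infty$, its values are multiples of $(1,\pm\mathrm i)^T$, the eigenvectors of $\mathbf O_\vartheta$. Adding the unitarily invariant noise preserves (5).

### 3.2. The Darmois–Skitovich Theorem without a Phase Reference

**Theorem 1.** *Let $\mathbf s$ be admissible. Suppose that at most one source is Rayleigh and that the number of polarized sources is not two. Then an invertible $\mathbf C$ is a solution if and only if $\mathbf C\mathbf s$ has independent components. Moreover, $\mathbf s$ is separable from moduli if and only if no two sources are Gaussian with the same circularity coefficient.*

The proof uses Gaussian damping, which Anderson et al. [13] introduced for heavy-tailed ICA. Here the damping parameter is allowed to vary. For $\tau>0$, let $E_\tau$ denote expectation after the law of $\mathbf s$ has been weighted by $e^{-\tau\|\mathbf s\|^2}$ and normalized. The damped vector is admissible and has all exponential moments. Put

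$$\sigma_j=E_\tau|s_j|^2,\qquad\lambda_j=E_\tau s_j^2,\qquad\kappa_j=E_\tau|s_j|^4-2\sigma_j^2.$$

These functions are real-analytic in $\tau$. With $L_j(\tau)=Ee^{-\tau|s_j|^2}$ and primes for derivatives in $\tau$,

$$\sigma_j=-L_j'/L_j,\qquad\kappa_j=-\sigma_j'-\sigma_j^2. \tag{6}$$

Hence $\kappa_j\equiv0$ exactly when $s_j$ is Rayleigh. By uniqueness of Laplace transforms, $\lambda_j\not\equiv0$ exactly when $s_j$ is polarized.

Define the Hermite moments $\mu^j_{ab}$ by

$$e^{-\sigma_j|u|^2}E_\tau e^{us_j+\bar u\bar s_j}=\sum_{a,b\ge0}\mu^j_{ab}\frac{u^a\bar u^b}{a!\,b!}. \tag{7}$$

They vanish when $a+b$ is odd, and

$$\mu^j_{ba}=\overline{\mu^j_{ab}},\qquad\mu^j_{00}=1,\qquad\mu^j_{11}=0,\qquad\mu^j_{20}=\lambda_j,\qquad\mu^j_{22}=\kappa_j.$$

On polynomials in the symbols $s_1,\dots,s_n$, define a Hermitian form, linear in its first argument and not necessarily positive, by

$$\langle\mathbf s^\alpha,\mathbf s^\beta\rangle=\prod_j\mu^j_{\alpha_j\beta_j}.$$

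Put $R_{p,p'}(\mathbf u)=\langle(\mathbf u^T\mathbf s)^p,(\mathbf u^T\mathbf s)^{p'}\rangle$ and $R_p=R_{p,p}$. In polynomial identities, $\mathbf u$ and $\bar{\mathbf u}$ are treated as independent variables. A tilde marks the corresponding quantities for $\tilde{\mathbf s}$.

A *block* of $\mathbf C$ is a connected component of the graph that joins row $k$ to column $j$ when $c_{kj}\neq0$. The blocks of an invertible matrix are square. Comparing entries shows that, for diagonal matrices $\boldsymbol\Lambda$ and $\tilde{\boldsymbol\Lambda}$,

$$\mathbf C\boldsymbol\Lambda=\tilde{\boldsymbol\Lambda}\mathbf C\quad\Longrightarrow\quad\boldsymbol\Lambda\text{ and }\tilde{\boldsymbol\Lambda}\text{ equal one common scalar on each block.} \tag{8}$$

Two further lemmas are needed.

**Lemma 2.** *Let $\mathbf C$ be invertible and $\mathbf C\mathbf s\sim\tilde{\mathbf s}$, with both vectors admissible. After multiplying their components by nonzero constants, and changing $\mathbf C$ accordingly, the following statements hold. No rescaling is needed if $\mathbf C$ is real orthogonal.*

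(a) *The matrix $\mathbf C$ is unitary, and $R_p(\mathbf u)=\tilde R_p(\mathbf v)$ for all $p$ and $\tau$, where $\mathbf v=\bar{\mathbf C}\mathbf u$. Equivalently, $\mathbf y=\mathbf C\mathbf s$ satisfies*

$$\langle\mathbf y^\alpha,\mathbf y^\beta\rangle=\prod_k\tilde\mu^k_{\alpha_k\beta_k}\qquad\text{whenever }|\alpha|=|\beta|.$$

(b) *All $s_j$ and $\tilde s_k$ belonging to one block have the same modulus law, and hence common functions $\sigma$ and $\kappa$.*

(c) *A block of size at least two whose sources are not Rayleigh is real orthogonal. The quadratic forms on this block that are diagonal in both $\mathbf u$ and $\mathbf v$ are the multiples of $q=\sum u_j^2=\sum v_k^2$. For distinct columns $i,j$ and distinct rows $k,l$ of the block,*

$$\lambda_i\bar\lambda_j=\tilde\lambda_k\overline{\tilde\lambda_l}=\kappa\qquad\text{for all }\tau>0. \tag{9}$$

*In particular, all sources of the block are polarized.*

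**Proof.** See Appendix A. $\square$

**Lemma 3.** *Let $\mathbf C$ be a real orthogonal $r\times r$ matrix with a single block. Let $r\ge2$, $p\ge3$, $\mathbf v=\mathbf C\mathbf u$ and $q=\sum u_j^2$.*

(a) *The $2r$ polynomials $u_j^p$ and $v_k^p$ are linearly independent.*

(b) *Let $V$ be their span. If $r\ge3$ and, for some $j$, the polynomial*

$$g=\sum_{0\le b<p,\ p-b\text{ even}}t_b\,u_j^b(q-u_j^2)^{(p-b)/2}$$

*belongs to $V$, then all $t_b$ are zero.*

**Proof.** See Appendix A. $\square$

**Proof of Theorem 1.** Let $\mathbf C$ be a solution, normalized as in Lemma 2, and consider a block of size $r\ge2$. We show that its sources are identically distributed Gaussians.

**Step 1.** *Matching the second moments.* By Lemma 2(b), the sources of the block are not Rayleigh. They are therefore polarized. Since the number of polarized sources is not two, either $r\ge3$, or $r=2$ and some polarized source $s_l$ lies outside the block. Fix $\tau$ such that $\kappa\ne0$ and, in the second case, $\lambda_l\ne0$.

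If $r\ge3$, then (9) forces all $\lambda_j$ in the block to equal one number $\lambda$ with $|\lambda|^2=\kappa$. The same holds for $\tilde{\mathbf s}$. Multiplying $\tilde{\mathbf s}$ by a constant phase, we may assume that $\tilde\lambda_k=\lambda$ in the block.

If $r=2$, set all variables outside the block, except $\bar u_l$, equal to zero in $R_p(\mathbf u)=\tilde R_p(\mathbf v)$. The coefficient of $\bar u_l^2$ on the left is $\binom p2\bar\lambda_lR_{p,p-2}(\mathbf u)$. On the right, it is $\binom p2\tilde R_{p,p-2}(\mathbf v)$ times a number independent of $p$. Thus, on the block,

$$R_{p,p-2}(\mathbf u)=\omega\tilde R_{p,p-2}(\mathbf v)\qquad(p\ge2) \tag{10}$$

for a constant $\omega$. For $p=2$, Lemma 2(c) shows that the $\lambda_j$ and $\omega\tilde\lambda_k$ all equal one number $\lambda$. By (9), $|\lambda|^2=\kappa$ and $|\omega|=1$. Multiplying $\tilde{\mathbf s}$ by $\sqrt\omega$, we may assume that $\omega=1$.

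**Step 2.** *Setting up an induction.* From now on all variables belong to the block. Write

$$\exp\{(\lambda u^2+\bar\lambda\bar u^2)/2\}=\sum_{a,b}\gamma_{ab}\frac{u^a\bar u^b}{a!\,b!}.$$

Note that $\gamma_{0b}\ne0$ for even $b$. Let $R^\gamma_{p,p'}$ be formed with $\gamma$ in place of every $\mu^j$. It is a polynomial in $q$ and $\bar q$, so it has the same expression in $\mathbf u$ and in $\mathbf v$.

We prove that $\mu^j_{ab}=\tilde\mu^k_{ab}=\gamma_{ab}$ by induction on $\max(a,b)$. Step 1 covers $\max(a,b)\le2$. Let $p\ge3$, assume the claim below $p$, and put $\delta^j_b=\mu^j_{pb}-\gamma_{pb}$ for $b\le p$ with $p-b$ even. For $|\alpha|,|\beta|\le p$, the number $\langle\mathbf s^\alpha,\mathbf s^\beta\rangle$ can differ from its Gaussian value only if one of the two monomials is a pure power $s_j^p$.

**Step 3.** *The induction step.* Suppose that $r=2$, and let $j'$ be the column other than $j$. Then

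$$R_{p,p-2}-R^\gamma_{p,p-2}=\sum_ju_j^p\sum_{b<p}\binom{p-2}b\delta^j_b\,\gamma_{0,p-2-b}\,\bar u_j^b\,\bar u_{j'}^{\,p-2-b}.$$

By (10), this equals the analogous expression in $\mathbf v$. Lemma 3(a) gives $\delta^j_b=\tilde\delta^k_b=0$ for $b<p$.

Suppose that $r\ge3$. Then

$$R_p-R_p^\gamma=\sum_j\big(u_j^p\,\overline{g_j}+g_j\,\bar u_j^p\big)=\sum_k\big(v_k^p\,\overline{\tilde g_k}+\tilde g_k\,\bar v_k^p\big),$$

where, modulo the pure powers $u_i^p$,

$$g_j=\sum_{b<p}\binom pb\overline{\delta^j_b}\,\gamma_{p-b,0}\,u_j^b(q-u_j^2)^{(p-b)/2},$$

and similarly for $\tilde g_k$. Reducing the holomorphic factors modulo $V$ leaves

$$\sum_j[g_j]\,\bar u_j^p=\sum_k[\tilde g_k]\,\bar v_k^p.$$

By Lemma 3(a), every $g_j$ and $\tilde g_k$ lies in $V$. Lemma 3(b) again gives $\delta^j_b=\tilde\delta^k_b=0$ for $b<p$.

In both cases, $R_p(\mathbf u)=\tilde R_p(\mathbf v)$ now reads $\sum_j\delta^j_p|u_j|^{2p}=\sum_k\tilde\delta^k_p|v_k|^{2p}$. These coefficients vanish by Lemma 3(a), which completes the induction.

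**Step 4.** *Removing the damping.* By (7), the damped sources of the block have one centered Gaussian law. Multiplying its density on its supporting line or plane by $e^{\tau|z|^2}$ shows that the original sources also have one centered Gaussian law. A real orthogonal matrix preserves their joint law. This applies to every block of size at least two, so $\mathbf C\mathbf s$ has independent components. Conversely, if $\mathbf C\mathbf s$ has independent components, it is admissible by symmetry and Lemma 1(b).

We have also shown that a nonmonomial solution requires two Gaussian sources with the same circularity coefficient. Any two such sources are identically distributed after rescaling, and a real rotation of them is then a solution. $\square$

**Remark 1.** The Rayleigh hypothesis cannot be omitted. The pair (3) with $m=1$ has one polarized source and only one Gaussian source. Yet $e^{\mathrm i\phi}\mathbf s^0$ is an isotropic Gaussian vector, so every unitary matrix is a solution.

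### 3.3. Two Polarized Sources

**Theorem 2.** *Let $\mathbf s$ be admissible, with at most one Rayleigh source and exactly two polarized sources $s_1,s_2$. Suppose that $\mathbf s$ is not separable from moduli. After multiplying $s_2$ by a nonzero constant, the following statements hold.*

(a) *Every solution is a monomial matrix times $\operatorname{diag}(\mathbf O_\vartheta,\mathbf I_{n-2})$, with $0\le\vartheta<\pi/2$.*

(b) *The moduli $|s_1|$ and $|s_2|$ have the same law, $Ee^{t|s_1|^2}<\infty$ for some $t>0$, and*

$$Es_1^2\,\overline{Es_2^2}=E|s_1|^4-2(E|s_1|^2)^2.$$

(c) *If some solution has $\vartheta\notin\{0,\pi/4\}$, then $(s_1,s_2)^T\sim\mathbf s^0$ for a shadowed Rice pair with $m\ne1$.*

*Conversely, if $(s_1,s_2)^T\sim\mathbf s^0$ and the other sources are circular, then every $\vartheta$ gives a solution.*

We shall turn the identities of Lemma 2 into a differential equation in $\tau$. Give $\mu_{ab}$ the weight $a+b$, and let weights add under multiplication. For a function $f$ of weight $w$, define

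$$Df=-(f'+w\sigma f),$$

and give $Df$ the weight $w+2$. This operator obeys the product rule. It is analogous to the modified derivatives used for modular forms [14].

**Lemma 4.**

(a) *The Hermite moments of a source satisfy*

$$\mu_{a+1,b+1}=D\mu_{ab}+ab\,\kappa\,\mu_{a-1,b-1}.$$

*In particular, $\mu_{31}=D\lambda$, $\mu_{42}=D^2\lambda+3\kappa\lambda$, $\mu_{33}=D\kappa$ and $\mu_{44}=D^2\kappa+9\kappa^2$.*

(b) *Suppose that $\kappa\ne0$ and $2\kappa D^2\kappa=3(D\kappa)^2$ on an open interval. Suppose also that $|\kappa|\le\sigma^2$ throughout the interior of the set where $L(\tau)$ is finite. Then $L$ has the form (4), with $m\in[1/2,\infty]$ and $m\ne1$.*

**Proof.** See Appendix B. $\square$

**Proof of Theorem 2.**

**Step 1.** *The form of the solutions.* By Lemma 2, a nonmonomial solution has exactly one block of size greater than one, with columns $1,2$. This block is real orthogonal in a normalization in which the moduli have the same law and $\lambda_1\bar\lambda_2=\kappa\not\equiv0$. These two conditions fix the complex scale of $s_2$ relative to $s_1$, up to sign. Hence one normalization serves for all solutions, which proves (a).

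In Steps 2–4 we assume $\vartheta\notin\{0,\pi/4\}$ and work with the pair alone. Put $c=\cos\vartheta$ and $d=\sin\vartheta$, so that $y_1=cs_1+ds_2$ and $y_2=-ds_1+cs_2$.

**Step 2.** *Polynomials of degree three.* Up to conjugate symmetry, the only products of cubic monomials that can be nonzero are

$$\langle s_j^3,s_j^3\rangle=D\kappa,\qquad\langle s_1^3,s_1s_2^2\rangle=\bar\lambda_2D\lambda_1,\qquad\langle s_1^2s_2,s_2^3\rangle=\lambda_1D\bar\lambda_2.$$

Let $W=\bar\lambda_2D\lambda_1-\lambda_1D\bar\lambda_2$. Lemma 2(a) and expansion give

$$0=\langle y_1^3,y_2^3\rangle=-3cd\,(c^4W+d^4\overline W).$$

Since $cd\ne0$ and $c^2\ne d^2$, we obtain $W=0$. Together with (9), this yields

$$\bar\lambda_2D\lambda_1=\lambda_1D\bar\lambda_2=\tfrac12D\kappa. \tag{11}$$

On an interval where $\kappa\neq0$, the following quantities are therefore real:

$$P=D\lambda_1\,D\bar\lambda_2=\frac{(D\kappa)^2}{4\kappa},\qquad U=\bar\lambda_2D^2\lambda_1=\lambda_1D^2\bar\lambda_2=\tfrac12D^2\kappa-P.$$

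**Step 3.** *Polynomials of degree four.* Put $M=\mu_{44}=2U+2P+9\kappa^2$ and $N=\langle s_1^4,s_2^4\rangle$. The other products that can be nonzero are

$$\langle s_j^4,s_j^4\rangle=M,\qquad\langle s_1^2s_2^2,s_1^2s_2^2\rangle=\kappa^2,$$

$$\langle s_j^4,s_1^2s_2^2\rangle=U+3\kappa^2,\qquad\langle s_1^3s_2,s_1s_2^3\rangle=P.$$

The polynomials $f_1=s_1^4-s_2^4$ and $f_2=2s_1s_2(s_1^2+s_2^2)$ are orthogonal, with

$$\langle f_1,f_1\rangle=2M-2\operatorname{Re}N,\qquad\langle f_2,f_2\rangle=8P.$$

Substituting $\mathbf y$ for $\mathbf s$ rotates $(f_1,f_2)$ through the angle $2\vartheta$. The rotated pair is also orthogonal by Lemma 2(a). As $\sin4\vartheta\ne0$, it follows that $\operatorname{Re}N=M-4P$.

Next, Lemma 2(a) and (b) give $\langle y_1^4,y_1^4\rangle=M$. Expanding the left side,

$$M=M(c^8+d^8)+12(U+3\kappa^2)(c^6d^2+c^2d^6)+(36\kappa^2+32P+2\operatorname{Re}N)c^4d^4.$$

After subtracting $M(c^2+d^2)^4$, this becomes

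$$0=4(U-2P)\,c^2d^2(c^2-d^2)^2.$$

Thus $U=2P$, that is, $2\kappa D^2\kappa=3(D\kappa)^2$.

By analyticity, (9) holds throughout the interior of the set where $L$ is finite. Since $|\lambda_j|\le\sigma$, we have $|\kappa|\le\sigma^2$ there. Lemma 4(b) provides a shadowed Rice pair $\mathbf s^0$, with $m\ne1$, that has the same modulus law.

**Step 4.** *The joint law.* For even $\ell\ge0$, consider the products

$$\mu^1_{a+\ell,a}\,\overline{\mu^2_{b+\ell,b}},\qquad a,b\ge0. \tag{12}$$

We show by induction on $\ell$ that these functions of $\tau$ agree for $\mathbf s$, $\tilde{\mathbf s}$ and $\mathbf s^0$.

Put $\nu_j=\mu^j_{\ell0}$. The two functions $\nu_1\bar\nu_2$ and $\bar\nu_2D\nu_1$ determine (12). Indeed, if the first vanishes identically, then so does one $\nu_j$, and all products vanish by Lemma 4(a). Otherwise they determine $(\nu_1,\bar\nu_2)$ up to reciprocal constant factors, and the recursion of Lemma 4(a) is linear.

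The case $\ell=0$ is the equality of the modulus laws. The case $\ell=2$ follows from (9) and (11). These also hold for $\tilde{\mathbf s}$, by exchanging the two models, and for $\mathbf s^0$, by (5).

Let $\ell\ge4$. The induction hypothesis and (5) give

$$R_\ell-R^0_\ell=\operatorname{Re}\{t(u_1\bar u_2)^\ell\}=\operatorname{Re}\{\tilde t(v_1\bar v_2)^\ell\},$$

where $t$ and $\tilde t$ are twice the deviations of $\nu_1\bar\nu_2$ in the two models from its value for $\mathbf s^0$. The middle expression and its gradient vanish at $\mathbf u=(1,0)^T$. At this point $v_1v_2\ne0$, so the last expression has a nonzero gradient unless $\tilde t=0$. Hence $t=\tilde t=0$ for every $\tau$.

By the product rule, the deviations of $\bar\nu_2D\nu_1$ and $\nu_1D\bar\nu_2$ are now opposite. With new coefficients $t,\tilde t$ proportional to them,

$$R_{\ell+1}-R^0_{\ell+1}=(|u_1|^2-|u_2|^2)\operatorname{Re}\{t(u_1\bar u_2)^\ell\}=(|v_1|^2-|v_2|^2)\operatorname{Re}\{\tilde t(v_1\bar v_2)^\ell\}.$$

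The same argument applies, because $|v_1|\ne|v_2|$ at that point. This completes the induction.

Thus $R_p=R_p^0$ for all $p$. After damping and multiplication by a uniform phase, the two pairs have the same moment generating function. Removing the damping proves (c).

**Step 5.** *The remaining assertions.* In case (c), the exponential moment in (b) is clear from (3). Otherwise $\vartheta=\pi/4$ gives a solution, and we use Fernique's argument [15]. Both $(|s_1|,|s_2|)$ and $(|y_1|,|y_2|)$ are pairs of independent copies of one variable $\varrho$. Hence, for $t\ge t_0$,

$$\Pr(\varrho>t)\Pr(\varrho\le t_0)\le\Pr\big(\varrho>(t-t_0)/\sqrt2\big)^2.$$

Choose $t_0>0$ with $\Pr(\varrho\le t_0)\ge2/3$, and put $t_{i+1}=t_0+\sqrt2\,t_i$. Then $\Pr(\varrho>t_i)\le2^{-2^i}$ and $t_i=O(2^{i/2})$, which gives the exponential moment. The moment identity is (9) as $\tau\downarrow0$. The converse follows from (5), since circular sources absorb a common phase. $\square$

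**Remark 2.** For $m\notin\{1/2,1\}$, both sources in (3) are non-Gaussian, so the full distribution separates them. Nevertheless, by (5), every FastICA contrast takes the same value at the output $s_1$ as at each mixture $s_1\cos\vartheta+s_2\sin\vartheta$. No choice of nonlinearity removes this failure.

### 3.4. Finite Constellations

**Theorem 3.** *Let $\mathbf s$ be admissible and take finitely many values. If it is not separable from moduli, then exactly two sources are polarized. After multiplication by nonzero constants, these two have a common law, whose support is*

$$\{\pm1\}\qquad\text{or}\qquad\{\pm1,\pm z\}\ \text{ with }|z|<1,\ |z+\mathrm i|=\sqrt2. \tag{13}$$

*For $n=2$, every such pair fails to be separable from moduli.*

**Proof.** By Theorems 1 and 2 and by (5), it suffices to consider a pair with $\mathbf O_{\pi/4}\mathbf s\sim\tilde{\mathbf s}$. All four sources have the same modulus law, and we scale its largest value to $1$.

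**Step 1.** *The outer points.* If $|s_1|=|s_2|=1$, both outputs must have modulus $1$, so $s_2=\pm\mathrm is_1$. After a common rotation, the outer points of the two supports are $\{\pm1\}$ and $\{\pm\mathrm i\}$.

Changing the sign of $y_2$ exchanges $s_1$ and $s_2$, so $(s_2,s_1)\sim(s_1,s_2)$. Applying this to points with one outer coordinate shows that the supports are $K$ and $\mathrm iK$ for some set $K$.

Call $1-|z|^2$ the *depth* of $z$, and let $0=x_0<x_1<\cdots$ be the depths that occur. If $z,w\in K$ have depths $x,x'$, the outputs at the point $(z,\mathrm iw)$ have depths

$$\tfrac12(x+x')\pm\operatorname{Im}(z\bar w). \tag{14}$$

Both numbers must be among the $x_i$.

**Step 2.** *The second level.* Let $z$ have depth $x_1$. Taking $w=1$ in (14) gives $\operatorname{Im}z=\pm x_1/2$. Replace $z$ by $-z$ if necessary to obtain the plus sign, which means $|z+\mathrm i|=\sqrt2$.

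A different point with the same depth and imaginary part would be $w=-\bar z$. Then (14) would give the depth $x_1(1-|\operatorname{Re}z|)$, strictly between $0$ and $x_1$. So the points of depth $x_1$ are $\pm z$. The conclusions of Steps 1 and 2 hold for $\tilde{\mathbf s}$ as well.

**Step 3.** *There is no third level.* Suppose that $w\in K$ has depth $x_2$. The output depths at $(w,\mathrm i)$ sum to $x_2$, so they are $0,x_2$ or $x_1,x_1$. In the second case, Step 2 for $\tilde{\mathbf s}$ makes the output a multiple of $(1,\pm\mathrm i)$. The input would then be such a multiple too, contradicting $|w|<1$. Thus we may take $\operatorname{Im}w=x_2/2$, and $|w+\mathrm i|=\sqrt2$.

Now $2\operatorname{Im}(z\bar w)=x_1\operatorname{Re}w-x_2\operatorname{Re}z$ has absolute value less than $x_1+x_2$. The smaller number in (14) therefore lies strictly between $0$ and $x_2$, and must equal $x_1$. This gives

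$$x_2\operatorname{Re}z-x_1\operatorname{Re}w=\pm(x_2-x_1),\qquad\text{that is,}\qquad\frac{z\mp1}{x_1}=\frac{w\mp1}{x_2}.$$

Three distinct points of the circle $|\zeta+\mathrm i|=\sqrt2$ are then collinear, which is impossible. This proves (13). Symmetry and the equality of the modulus laws show that $s_1$ and $s_2/\mathrm i$ have the same law.

**Step 4.** *The converse.* The binary case follows from (5). In the four-point case, let $s_1$ and $s_2/\mathrm i$ have the common law, and put $\zeta=(1+\mathrm iz)/(1-\mathrm iz)$. Since $|1-\mathrm iz|=\sqrt2$, we have $|\zeta|=|z|$.

Up to phases, $\mathbf O_{\pi/4}$ fixes the multiples of $(1,\pm\mathrm i)$. It maps the four equally likely classes $(1,\pm\mathrm iz)$, $(z,\pm\mathrm i)$ onto $(1,\pm\zeta)$, $(\zeta,\pm1)$. The result is the same model with $z$ replaced by $\mathrm i\zeta$. $\square$

**Remark 3.** There are further pairs with infinite support. Let $s_1$ and $s_2/\mathrm i$ have probabilities proportional to $e^{-|z|^2}$ on $K=1+2\mathbb Z[\mathrm i]$. The unitary map $e^{-\mathrm i\pi/4}\mathbf O_{\pi/4}$ sends $(a,b)$ to $(a+b,\,b-a)/(1+\mathrm i)$. It maps $(K\times\mathrm iK)\cup(\mathrm iK\times K)$ into itself, because the new coordinates lie in $K\cup\mathrm iK$ and differ by $(1-\mathrm i)a\notin2\mathbb Z[\mathrm i]$. It therefore permutes the finitely many points of each norm, and $\mathbf O_{\pi/4}\mathbf s\sim\mathbf s$. We do not have a complete list of the pairs with infinite support whose only false solution is $\vartheta=\pi/4$.

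## 4. Equivariance and Robustness of a Modulus-Based Estimator

### 4.1. Equivariance

We use the minimum distance principle, whose robustness was analyzed by Donoho and Liu [16]. For laws $F,F'$ on $\mathbb C^n$, put

$$\operatorname{dist}(F,F')=\sup_{\mathbf b\in\mathbb C^n}\big|F(|\mathbf b^H\mathbf x|\le1)-F'(|\mathbf b^H\mathbf x|\le1)\big|.$$

This pseudometric compares the contrasts (2) for the bounded nonlinearity $G=\mathbf 1_{[0,1]}$. It is at most the total variation distance, and it is unchanged when one invertible matrix is applied to both laws. Write $\mathbf BF$ for the image of $F$ under $\mathbf B$.

**Definition 5.** Let $\Delta(\mathbf B,F)$ be the infimum of $\operatorname{dist}(\mathbf BF,Q)$ over the laws $Q$ of admissible vectors. For a tolerance $\eta>0$, let $\mathcal B_\eta(F)$ be the set of invertible matrices that minimize $\Delta(\cdot,F)$ to within $\eta$.

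For every invertible $\mathbf G$, we have $\Delta(\mathbf B,\mathbf GF)=\Delta(\mathbf B\mathbf G,F)$. Hence the estimator is equivariant:

$$\mathcal B_\eta(\mathbf GF)=\mathcal B_\eta(F)\,\mathbf G^{-1}.$$

### 4.2. Robustness

We measure the error of a global matrix $\mathbf C=\mathbf B\mathbf A$ in operator norm by

$$\rho(\mathbf C)=\inf\{\|\mathbf M\mathbf C-\mathbf I\|:\mathbf M\text{ monomial}\}\le1.$$

**Theorem 4.** *Let $\mathbf s$ be admissible and separable from moduli, and let $F_0$ be the law of $\mathbf A\mathbf s$. There is a constant $K_{\mathbf s}$, depending only on the law of $\mathbf s$, with the following properties.*

(a) *For every law $F$, every $\eta>0$ and every $\mathbf B\in\mathcal B_\eta(F)$,*

$$\rho(\mathbf B\mathbf A)\le K_{\mathbf s}\big(\operatorname{dist}(F,F_0)+\eta\big).$$

(b) *Draw $T$ independent observations from $F_0$, multiply them by arbitrary phases, and replace at most $\varepsilon T$ of them arbitrarily. Let $F_T$ be the resulting empirical law and $\eta=T^{-1/2}$. For each $t>0$, with probability at least $1-e^{-t}$, every $\mathbf B\in\mathcal B_\eta(F_T)$ satisfies*

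$$\rho(\mathbf B\mathbf A)\le K_{\mathbf s}\Big(\varepsilon+\sqrt{(1+t)/T}\Big).$$

**Proof.** Let $\Pi$ be the law of $\mathbf s$. We first prove that, for some constant $K_0$,

$$\rho(\mathbf C)\le K_0\,\Delta(\mathbf C,\Pi)\qquad\text{for all invertible }\mathbf C. \tag{15}$$

Both sides are invariant under monomial factors on the left. If (15) fails, there are matrices $\mathbf C_i$ with unit rows and admissible laws $Q_i$ such that

$$\delta_i=\operatorname{dist}(\mathbf C_i\Pi,Q_i)<\rho(\mathbf C_i)/i.$$

Since $Q_i$ is invariant under sign changes,

$$\operatorname{dist}(\mathbf C_i^{-1}\mathbf S_j\mathbf C_i\Pi,\Pi)\le2\delta_i\qquad\text{for every }j. \tag{16}$$

**Step 1.** *Passing to a limit.* By (16) and Lemma 1(b), the matrices $\mathbf C_i^{-1}\mathbf S_j\mathbf C_i$ are bounded. The matrix $(\mathbf I-\mathbf C_i^{-1}\mathbf S_j\mathbf C_i)/2$ is column $j$ of $\mathbf C_i^{-1}$ times the unit row $j$ of $\mathbf C_i$. Hence the inverses $\mathbf C_i^{-1}$ are bounded.

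Along a subsequence, $\mathbf C_i$ tends to an invertible $\mathbf C$, and the tight sequence $Q_i$ tends to a product of symmetric laws. A vector $\tilde{\mathbf s}$ with this law satisfies $\tilde{\mathbf s}\sim\mathbf C\mathbf s$ and is admissible by Lemma 1(b). Therefore $\mathbf C$ is monomial.

**Step 2.** *Producing a group of solutions.* After applying monomial factors and taking a further subsequence, we may write $\mathbf C_i=\mathbf I+\epsilon_i\mathbf H_i$. Here $\rho(\mathbf C_i)\le\epsilon_i\to0$, and the $\mathbf H_i$ have zero diagonal and norm one and tend to some $\mathbf H$.

Choose $j$ with $\mathbf Z=\mathbf H-\mathbf S_j\mathbf H\mathbf S_j\ne\mathbf0$, and put

$$\mathbf G_i=\mathbf S_j\mathbf C_i^{-1}\mathbf S_j\mathbf C_i=\mathbf I+\epsilon_i\mathbf Z+o(\epsilon_i).$$

By (16), the invariance of the distance and the triangle inequality, $\operatorname{dist}(\mathbf G_i^k\Pi,\Pi)\le2k\delta_i$ for every $k\ge1$. For $a>0$ and $k=\lfloor a/\epsilon_i\rfloor$, this bound tends to zero, while $\mathbf G_i^k\to e^{a\mathbf Z}$. Thus $e^{a\mathbf Z}\mathbf s\sim\mathbf s$.

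By separability, $e^{a\mathbf Z}$ is monomial for all $a>0$, and hence diagonal for small $a$. But $\mathbf Z$ is nonzero and has zero diagonal. This contradiction proves (15).

**Step 3.** *The error bounds.* We have $\Delta(\mathbf A^{-1},F)\le\operatorname{dist}(F,F_0)$. Every $\mathbf B\in\mathcal B_\eta(F)$ therefore satisfies

$$\Delta(\mathbf B\mathbf A,\Pi)=\Delta(\mathbf B,F_0)\le2\operatorname{dist}(F,F_0)+\eta,$$

and (a) follows from (15).

For (b), we use the following standard inequality [17]. Over a class of sets of Vapnik–Chervonenkis dimension $v$, empirical and true probabilities differ by at most $c_1\sqrt{v/T}+\sqrt{t/(2T)}$ with probability at least $1-e^{-t}$, where $c_1$ is universal. Our sets are half-spaces in the variable $\mathbf x\mathbf x^H$, so $v\le n^2+1$. Phases do not change the distance, and the replacements change it by at most $\varepsilon$. Part (a) now gives (b), after enlarging the constant. $\square$

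**Remark 4.** Let $F$ be $F_0$ contaminated by a point mass of weight $\varepsilon$, and take $\eta\le\varepsilon$. The error is then at most $2K_{\mathbf s}\varepsilon$, wherever the point lies. This contrasts with the unbounded influence function found in [8].

**Remark 5.** Separability is also necessary. If $\mathbf C\mathbf s\sim\tilde{\mathbf s}$ with $\mathbf C$ not monomial, any estimator that ignores the phases of the individual observations has the same law in the models $(\mathbf A,\mathbf s)$ and $(\mathbf A\mathbf C^{-1},\tilde{\mathbf s})$. It cannot be consistent in both.

## 5. Conclusions

For symmetric sources with at most one Rayleigh modulus, the complex FastICA contrasts identify the mixing matrix whenever the full distribution does, except possibly when exactly two sources are polarized. In that case, more than one false solution requires a pair equivalent to a shadowed Rice pair, and the exceptional finite constellations have two or four points. In every model separable from moduli, moduli alone support an equivariant estimator with error $O(\varepsilon+T^{-1/2})$. Three problems remain open: the treatment of asymmetric sources, the classification of the remaining pairs with $\vartheta=\pi/4$, and a fast algorithm with the guarantee of Theorem 4.

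## Appendix A

**Proof of Lemma 1.** (a) The variable $\mathbf b^He^{\mathrm i\phi}\mathbf x$ is circular, so its law determines, and is determined by, that of $|\mathbf b^H\mathbf x|$. The first equivalence follows from the Cramér–Wold theorem. The Tukey contrasts determine $E(a-|\mathbf b^H\mathbf x|^4)_+^3$ for every $a>0$. The third right derivative in $a$ is six times the distribution function of $|\mathbf b^H\mathbf x|^4$.

(b) If $\mathbf u^T\mathbf s=0$ almost surely, then also $\mathbf u^T\mathbf S_j\mathbf s=0$. Subtraction gives $u_js_j=0$, so $u_j=0$. If $\mathbf G_i\mathbf s$ is tight and $\|\mathbf G_i\|\to\infty$, any limit point of $\mathbf G_i/\|\mathbf G_i\|$ is a nonzero matrix that annihilates $\mathbf s$. This is impossible. $\square$

**Proof of Lemma 2.** (a) The invertible matrices $\mathbf G$ with $\mathbf G\mathbf s\sim\mathbf s$ form a closed group. By Lemma 1(b), it is compact, so it preserves a positive definite Hermitian form. The group contains all $\mathbf S_j$ and all $\mathbf C^{-1}\mathbf S_k\mathbf C$. The form is therefore diagonal in both coordinate systems, and rescaling makes $\mathbf C$ unitary.

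The damping weights of the two models now agree, so the relation $\sim$ survives damping. By (7), $R_p(\mathbf u)/(p!)^2$ is the part of bidegree $(p,p)$ of

$$\exp\{-E_\tau|\mathbf u^T\mathbf s|^2\}\;E_\tau\exp\{2\operatorname{Re}(\mathbf u^T\mathbf s)\}.$$

This part depends only on the damped law of $|\mathbf u^T\mathbf s|$. Since $\mathbf u^T\mathbf s=\mathbf v^T\mathbf C\mathbf s$, we obtain $R_p(\mathbf u)=\tilde R_p(\mathbf v)$. Comparing coefficients in $\mathbf v$ gives the equivalent form.

(b) We compare the damped covariance matrices, as in the method of two scatter matrices [18]. They satisfy $\mathbf C\operatorname{diag}(\sigma_j)\mathbf C^H=\operatorname{diag}(\tilde\sigma_k)$. By (8), all these functions agree within a block, for every $\tau$. By (6), so do the Laplace transforms of the squared moduli.

(c) Restrict to the block. Let $\mathcal D$ be the space of quadratic forms $\mathbf u^T\boldsymbol\Lambda\mathbf u=\mathbf v^T\tilde{\boldsymbol\Lambda}\mathbf v$ with both matrices diagonal. For such a form, $\boldsymbol\Lambda=\mathbf C^H\tilde{\boldsymbol\Lambda}\bar{\mathbf C}$, and hence

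$$\boldsymbol\Lambda\boldsymbol\Lambda^H=\mathbf C^H\tilde{\boldsymbol\Lambda}\tilde{\boldsymbol\Lambda}^H\mathbf C.$$

By (8), all diagonal entries of $\boldsymbol\Lambda$ and $\tilde{\boldsymbol\Lambda}$ have the same modulus. An element of $\mathcal D$ with one zero diagonal entry is thus zero, so $\dim\mathcal D\le1$.

From the definition,

$$R_2(\mathbf u)=\kappa\sum_j|u_j|^4+\sum_{i\ne j}\lambda_i\bar\lambda_j\,u_i^2\bar u_j^2,$$

and similarly for $\tilde R_2$. Setting $\bar{\mathbf u}$ equal to the coordinate vector $\mathbf e_j$ in $R_2(\mathbf u)=\tilde R_2(\mathbf v)$ shows that

$$\kappa u_j^2+\bar\lambda_j\sum_{i\ne j}\lambda_iu_i^2\in\mathcal D\qquad\text{for every }\tau. \tag{A1}$$

As $\kappa\not\equiv0$, the space $\mathcal D$ has dimension one. Multiplying the sources of both models by constant phases, we may take its generator to be $\sum u_j^2=\sum v_k^2$. Then $\mathbf C^T\mathbf C=\mathbf I=\mathbf C^H\mathbf C$, so $\mathbf C$ is real. Formula (A1) gives $\lambda_i\bar\lambda_j=\kappa$, and the same argument applies to $\tilde{\mathbf s}$. $\square$

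**Proof of Lemma 3.** Every row and column of $\mathbf C$ has at least two nonzero entries, since an entry of modulus one would form its own block.

(a) Suppose that $\sum a_ju_j^p=\sum b_kv_k^p$. For $i\ne j$, applying $\partial_{u_i}\partial_{u_j}$ gives $\sum_kb_kc_{ki}c_{kj}v_k^{p-2}=0$. Hence $b_kc_{ki}c_{kj}=0$ for all $k$ and all $i\neq j$. It follows that all $b_k$, and then all $a_j$, vanish.

(b) Suppose that $g\ne0$ and $g+\sum a_iu_i^p=\sum b_kv_k^p$. The Hessian of this polynomial is

$$\mathcal H(\mathbf u)=p(p-1)\,\mathbf C^T\operatorname{diag}(b_kv_k^{p-2})\,\mathbf C.$$

Write $g=g_0(u_j,w)$ with $w=q-u_j^2$, and take distinct $i,l$ different from $j$. At $\mathbf u=x\mathbf e_j+y\mathbf e_i$, direct differentiation shows that $\mathbf e_l$ is an eigenvector of $\mathcal H$. Its eigenvalue is the nonzero polynomial $h(x,y)=2\,\partial_wg_0(x,y^2)$, which does not depend on the choice of $i,l$. Therefore

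$$h(x,y)=p(p-1)\,b_k(c_{kj}x+c_{ki}y)^{p-2}\qquad\text{whenever }c_{kl}\ne0.$$

Since $h$ is even in $y$, it is a multiple of $x^{p-2}$, or $p$ is even and it is a multiple of $y^{p-2}$.

In the first case, $c_{kl}\ne0$ implies $c_{ki}=0$. The $r-1$ columns other than $j$ then have disjoint supports of size at least two. This gives $2(r-1)\le r$, which is false.

In the second case, $g$ is a multiple of $w^{p/2}$. Then $\mathcal H(\mathbf e_i)$ is diagonal, with a zero entry in position $j$ and a nonzero entry in position $l$. This contradicts (8). $\square$

## Appendix B

**Proof of Lemma 4.** (a) Let $\Phi$ be the series (7). The function

$$Z=Ee^{us+\bar u\bar s-\tau|s|^2}=Le^{\sigma|u|^2}\Phi$$

satisfies $\partial_\tau Z=-\partial_u\partial_{\bar u}Z$. By (6), this becomes

$$-\big[\partial_\tau+\sigma(u\partial_u+\bar u\partial_{\bar u})\big]\Phi=(\partial_u\partial_{\bar u}-\kappa|u|^2)\Phi.$$

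Comparing coefficients gives the recursion.

(b) The function $h=|\kappa|^{-1/2}$ has weight $-2$, and the hypothesis says that $D^2h=0$. Since $Dh$ has weight zero, it is a constant $c_0$. Thus

$$\sigma=\frac{h'+c_0}{2h}. \tag{A2}$$

Substitution in $-\sigma'-\sigma^2=\pm h^{-2}$ shows that $2hh''-(h')^2$ is constant. Hence $h'''=0$, so $h$ is a real polynomial of degree at most two. By analyticity, (A2) holds for all $\tau>0$. All real poles of $\sigma$ are negative, because $\sigma$ is finite on $(0,\infty)$ and $\int_0^1\sigma=-\log L(1)<\infty$.

The Laplace transform of a positive measure is singular at its abscissa of convergence, when that abscissa is finite [19]. Consequently, $L$ is finite to the right of the largest real pole of $\sigma$, and on all of $\mathbb R$ if there is no such pole. On this interval, $\sigma>0$ and $|\kappa|\le\sigma^2$. There are four cases.

1. If $h$ is constant, then so is $\sigma$. This is (4) with $m=\infty$ and $N_0=0$.

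2. If $h$ is quadratic without real roots, then $\tau\sigma(\tau)\to1$ as $\tau\to-\infty$. This contradicts $\sigma>0$.

3. If $h$ has a double root $-\tau_1$, then $\sigma=(\tau+\tau_1)^{-1}+a(\tau+\tau_1)^{-2}$. Positivity near the pole and $\kappa\not\equiv0$ give $a>0$. This is (4) with $m=\infty$, $N_0=1/\tau_1$ and $\Omega=a/\tau_1^2$.

4. Otherwise there are $\tau_1<\tau_2\le\infty$ and a real $m$ such that
$$\sigma=\frac m{\tau+\tau_1}+\frac{1-m}{\tau+\tau_2},\qquad\kappa=m(1-m)\left(\frac1{\tau+\tau_1}-\frac1{\tau+\tau_2}\right)^2.$$
Here $\tau_2=\infty$ corresponds to linear $h$. Since $\kappa\not\equiv0$, we have $m\notin\{0,1\}$, and so $\tau_1>0$. Letting $\tau\downarrow-\tau_1$ gives $m>0$ and $|m(1-m)|\le m^2$. Hence $m\ge1/2$. This is (4) with $N_0=1/\tau_2$ and $\Omega=m(1/\tau_1-1/\tau_2)$. $\square$
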